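# Thresholds for Online Submodular Scheduling without Discretization

Claude

*Autonomous unpublished manuscript*

**Keywords:** online algorithms, submodular functions, lower bounds

## Abstract

We study the online scheduling problem of Streeter and Golovin, in which each of $n$ jobs is a monotone submodular function of a sequence of timed actions on $m$ activities. Their algorithm attains ratio $1-1/e$ for coverage and ratio $4$ for cost. It divides the time horizon into $T$ steps, and its regret bound, time and space grow polynomially with $T$. They asked whether this discretization can be avoided. We show that the answer depends on the ratio sought. Throughout, $m\ge2$ is fixed, feedback is complete, and the coverage budget is met in expectation.

Call a job *divisible* if cutting an action in two does not change its value. For divisible jobs we give efficient algorithms with regret $\tilde O(\sqrt n)$, independent of $T$, at the improved ratios $1-(1-1/m)^m$ for coverage and $4-2/m+O(1/m^2)$ for cost. The first ratio is optimal and the second is within $2.1\%$ of optimal. Beyond these limits, every algorithm needs $\Omega(T)$ jobs to bring its average regret below a small constant. This holds with unlimited computation, even for Lipschitz jobs drawn independently from one distribution.

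We also treat the larger class of jobs in which lengthening an action never reduces its marginal value. There the thresholds are exactly $1-1/e$ and $4$: the number of jobs needed is $\Theta(\log T)$ at these ratios and $\Theta(T)$ at any better ratio.

## 1 Introduction

This paper studies which approximation ratios an online scheduler can reach when actions have real-valued durations. Streeter and Golovin [13] restrict durations to a grid with $T$ steps and run at least one experts algorithm per step. Their first open problem asks whether the grid can be removed, possibly under a smoothness assumption, and suggests letting $T\to\infty$ in their algorithm.

In [13], the constants $1-1/e$ and $4$ are justified by NP-hardness. For fixed $T$, an exponential-time learner reaches ratio $1$. We show that as $T$ grows, the same constants become statistical thresholds, already for two activities. For divisible jobs the thresholds move to better values, which depend on the number of activities.

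### 1.1 Formal setup

We use the model of [13], with the time horizon scaled to $1$. Let $\mathcal V$ be a set of $m\ge2$ *activities*. An *action* $(v,\tau)$ runs activity $v$ for time $\tau$, and a *schedule* is a finite sequence of actions. An action of duration $0$ is *null*, and appending it does nothing.

We write $\oplus$ for concatenation, $\ell(S)$ for the length of $S$, and $z_v(S)$ for the total time that $S$ gives to $v$. The schedule $S_{\langle t\rangle}$ is $S$ cut off at time $t$, and equals $S$ if $t\ge\ell(S)$.

For a function $f$ from schedules to $[0,1]$, let $\Delta(S,a)=f(S\oplus a)-f(S)$. The function is a *job* if the following hold for all schedules $S_1,S_2$ and actions $a$:

1. (monotonicity) $f(S_1\oplus S_2)\ge\max\{f(S_1),f(S_2)\}$;
2. (submodularity) $\Delta(S_1\oplus S_2,a)\le\Delta(S_1,a)$.

The *coverage* of $S$ is $f(S)$, and its *cost* is $c(f,S)=\int_0^1\bigl(1-f(S_{\langle t\rangle})\bigr)\,dt$.

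A sequence of jobs $f_1,\dots,f_n$ is fixed in advance. In round $i$ the algorithm chooses a schedule $S_i$, with arbitrary real durations, and then receives $f_i$. Let $\mathcal S_\infty$ be the set of all schedules of length $1$, and let $\mathcal S_T$ consist of those whose durations are multiples of $1/T$. The regrets *at resolution* $T\le\infty$ are

$$R^\alpha_{coverage}=\alpha\sup_{S\in\mathcal S_T}\sum_{i}f_i(S)-\sum_i f_i(S_i),\qquad R^\beta_{cost}=\sum_i c(f_i,S_i)-\beta\inf_{S\in\mathcal S_T}\sum_i c(f_i,S).$$

For coverage, as in [13], the budget holds in expectation: $\mathbb E[\ell(S_i)]\le1$ on every job sequence. The cost benchmark in [13] is not truncated at the horizon. Our upper and lower bounds hold under either convention.

The *learning time* at tolerance $\epsilon$ is the least $N$ such that, for every $n\ge N$, some algorithm has worst-case expected regret at most $\epsilon n$.

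### 1.2 Conditions on jobs

The definition of a job does not relate actions of different durations. We consider two conditions that do.

**Condition 1 (duration-monotonicity).** $\Delta(S,(v,\tau))$ is non-decreasing in $\tau$.

**Condition 2 (divisibility).** The value of a schedule is unchanged when an action $(v,\tau+\tau')$ is replaced by the consecutive actions $(v,\tau),(v,\tau')$.

Every divisible job is duration-monotone.

Our main lower bound also allows a smoothness assumption. View a schedule as a step function of time. The *edit distance* between two schedules is the infimum of the total duration of insertions and deletions that turn one into the other. A job is *$\Lambda$-Lipschitz* if it is so with respect to this distance.

### 1.3 Summary of results

Let $q=1-1/m$, and define

$$\alpha_m=1-q^m,\qquad \beta_m^-=(1+\sqrt q)^2,\qquad \beta_m^+=\beta_m^-\cdot\frac{1-q}{\sqrt q\,\ln(1/q)}.$$

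For two activities, $\alpha_2=3/4$, $\beta_2^-\approx2.914$ and $\beta_2^+\approx2.973$. Both $\beta_m^-$ and $\beta_m^+$ equal $4-2/m+O(1/m^2)$, and $\beta_m^+<1.021\,\beta_m^-$ for all $m\ge2$.

**Table 1:** Learning time as $T\to\infty$. Here $m$ and the ratio are fixed, and $\epsilon$ is a sufficiently small constant. Each row applies to each objective separately.

| Jobs | Coverage ratio | Cost ratio | Learning time | Theorems |
|---|---|---|---|---|
| divisible | $\alpha\le\alpha_m$ | $\beta\ge\beta_m^+$ | $O(1)$ | 1, 2 |
| divisible | $\alpha_m<\alpha\le1$ | $1\le\beta<\beta_m^-$ | $\Theta(T)$ | 4 |
| duration-monotone | $0<\alpha\le1-1/e$ | $4\le\beta<\infty$ | $\Theta(\log T)$ | 3, 6 |
| duration-monotone | $1-1/e<\alpha\le1$ | $1\le\beta<4$ | $\Theta(T)$ | 5 |

The $O(T)$ upper bounds are standard: use one expert for each of the $m(m+1)^{T-1}$ members of $\mathcal S_T$. The other upper bounds come from efficient algorithms. None of the lower bounds restricts computation. By comparison, the coverage bound of [13] gives learning time $O(T\log T)$ at ratio $1-1/e$.

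For divisible jobs and $T=\infty$, it follows that **sublinear coverage regret is possible if and only if $\alpha\le1-(1-1/m)^m$**. For cost we leave the interval $[\beta_m^-,\beta_m^+)$ open.

### 1.4 Problems that fit into this framework

Portfolios of randomized solvers with restarts, the running example of [13], give duration-monotone jobs that need not be divisible. Divisible jobs include the $[0,1]$-valued continuous sequence-submodular functions of [1]. They also include monotone $[0,1]$-valued functions of $z(S)$ with diminishing returns.

The following example shows that the greedy rule of [13] does not reach $\alpha_m$, however fine the grid.

**Example 1.** Let $m=2$, $\delta>0$, and $f(S)=1-\max\{0,1-z_1(S)\}\,e^{-(1+\delta)z_2(S)}$. This is a divisible job, and running activity 1 for unit time gives coverage $1$. For large $T$, the grid action with the greatest gain per unit time is $(2,1/T)$ at every step. The greedy schedule therefore has coverage $1-e^{-1-\delta}$.

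## 2 Related Work

Our algorithms keep the basic design of [13], in which each stage of a schedule has its own learner. Later work improved the regret for set functions [8], traded extra budget for regret in the unit-duration model [4], and treated smooth continuous functions that do not depend on order [3].

In the offline setting, Alaei, Makhdoumi and Malekian [1] prove the ratio $1-1/e$ for continuous sequences. They use a hard budget and stronger axioms, stated in terms of subsequences. Zhang *et al.* [15] prove the ratio $1-(1-1/K)^K$ for strings, with refinements based on curvature. Their $K$ is the number of steps, our $T$, so this ratio tends to $1-1/e$ in the continuous limit. Our $\alpha_m$ depends on the number of activities instead. We know of no earlier lower bound on the learnable ratio for order-dependent jobs with a fixed number of activities.

Several of our ingredients have earlier sources.

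- Hiding an optimum inside a function that appears to depend only on size goes back to Nemhauser and Wolsey [11]. The infimum in (4.1) is modeled on the extension $f^*$ studied in [2].
- Our cost profile is a power law, like the tight examples for min-sum set cover [5].
- Letting each sample activate a random part of an exponentially large code resembles Feldman's construction for stochastic convex optimization [6]. Our code comes from the usual counting argument for insertions and deletions [9].
- Geometric stages with a random offset are standard for latency problems [7].
- Theorem 6 uses many time scales, as does the lower bound for universal restart schedules [10].

## 3 Online Algorithms

In this section, $S_{i,j}$ is the schedule built in the first $j$ stages of round $i$, and $\Delta_i$ denotes marginal values under $f_i$.

### 3.1 Background: mirror descent

Mirror descent with rate $\eta$ maintains a distribution $x^i$ over a finite set $\mathcal A$. The distribution is kept in a closed convex set $P$ that contains a distribution of full support. After round $i$ the learner receives a payoff vector $p^i$. We use two standard bounds [12, 14]. They hold for every realized sequence of payoffs.

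**Fact 1.** *(a) With the entropy regularizer, if $\eta|p^i_a|\le1$ always, then for every $y\in P$,*

$$\sum_i\langle y-x^i,p^i\rangle\le\frac{\ln|\mathcal A|}{\eta}+\eta\sum_{i,a}x^i_a(p^i_a)^2 .$$

*(b) With the regularizer $-\sum_a\ln x_a$ on the whole simplex, if $0\le\eta x_a^ip_a^i\le1/2$ always, then for every distribution $y$ with $\min_a y_a\ge\epsilon/|\mathcal A|$,*

$$\sum_i\langle y-x^i,p^i\rangle\le\frac{|\mathcal A|\ln(1/\epsilon)}{\eta}+\eta\sum_{i,a}(x^i_ap^i_a)^2 .$$

### 3.2 Maximizing coverage

For a divisible job, the gain from any schedule is bounded by the gains from just $m$ actions, no matter how often the schedule switches.

**Lemma 1.** *For any divisible job and any schedules $S,W$,*

$$f(W)-f(S)\le f(S\oplus W)-f(S)\le\sum_{v}\Delta\bigl(S,(v,z_v(W))\bigr).$$

*Proof.* The first inequality is monotonicity. For the second, we induct on the number of actions in $W$. Write $W=a\oplus W'$ with $a=(u,\tau)$. By induction,

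$$f(S\oplus W)-f(S)\le\Delta(S,a)+\sum_v\Delta\bigl(S\oplus a,(v,z_v(W'))\bigr).$$

For $v\ne u$, submodularity bounds the term for $v$ by $\Delta(S,(v,z_v(W)))$. By divisibility, $\Delta(S,a)$ and the term for $u$ add up to exactly $\Delta(S,(u,z_u(W)))$. □

This suggests building a schedule from $m$ long blocks. Let $k=\lceil m\sqrt n\rceil$, and let $\mathcal A$ consist of the null action and $\mathcal V\times\{1/k,2/k,\dots,1\}$. Let $P$ be the set of distributions on $\mathcal A$ with mean duration at most $1/m$.

> **Algorithm BG (block greedy)**
>
> Run entropy learners $\mathcal E_1,\dots,\mathcal E_m$ on $P$, with $\eta=\sqrt{m\ln|\mathcal A|/n}$. In round $i$:
>
> 1. For $j=1,\dots,m$, draw an action from $\mathcal E_j$ and append it.
> 2. Use $S_i=S_{i,m}$ and receive $f_i$.
> 3. Give each $\mathcal E_j$ the payoffs $p_a=\Delta_i(S_{i,j-1},a)$.

**Theorem 1.** *On divisible jobs, **BG** has $\mathbb E[\ell(S_i)]\le1$ and $\mathbb E[R^{\alpha_m}_{coverage}]=O\bigl(\sqrt{mn\ln(mn)}\bigr)$ at resolution $\infty$.*

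*Proof.* The bound on length follows from the definition of $P$. We may assume $\eta\le1$, since otherwise the regret bound is trivial.

Fix $S^*\in\mathcal S_\infty$ and let $\delta=m/k$. For each $v$, let $y$ give probability $1/(m(1+\delta))$ to the action $(v,z_v(S^*))$, with its duration rounded up to the grid. Give the remaining probability to the null action. Then $y\in P$. By Lemma 1, its payoff in stage $j$ of round $i$ is at least $(f_i(S^*)-f_i(S_{i,j-1})-\delta)/m$.

Let $F^*=\sum_if_i(S^*)$ and $F_j=\sum_i\mathbb E[f_i(S_{i,j})]$. The expected total payoff of $\mathcal E_j$ is $F_j-F_{j-1}$, and payoffs lie in $[0,1]$. Fact 1(a) therefore gives

$$F^*-F_j\le q\,(F^*-F_{j-1})+\frac{\delta n}m+\frac{\ln|\mathcal A|}\eta+\eta\,(F_j-F_{j-1}).$$

Iterating over the $m$ stages gives $F^*-F_m\le q^mF^*+\sqrt n+m\ln|\mathcal A|/\eta+\eta n$. □

The proof uses only monotonicity, Condition 1 and the inequality of Lemma 1. It therefore also covers portfolios in which each solver has one run that is suspended and resumed. These need not be submodular, but for them Lemma 1 is a union bound.

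### 3.3 Minimizing cost

For cost we use blocks of geometrically increasing size. Let

$$\gamma=q^{-1/2},\qquad \omega=\tfrac12(1+q)(1+\sqrt q)\in[1,2],\qquad J=1+\lceil\log_\gamma n\rceil,\qquad k=\lceil\sqrt n\rceil .$$

Before the first round, draw $\xi$ uniformly from $[0,1)$. For $1\le j\le J+1$, set $u_j=\gamma^{\,j-J-\xi}$ and $w_j=\omega u_j$.

Algorithm **BG′** has $J$ stages. Stage $j$ appends one action from $\mathcal A_j=\mathcal V\times\{0,u_j/k,\dots,u_j\}$, drawn from an entropy learner on the whole simplex. The loss of $a=(v,\tau)$ is

$$L_{i,j}(a)=\tau\bigl(1-f_i(S_{i,j-1})\bigr)-\bigl(w_{j+1}+\tau/2\bigr)\,\Delta_i(S_{i,j-1},a).$$

The learner has rate $\sqrt{\ln|\mathcal A_j|/n}$ and receives the payoffs $-L_{i,j}(a)/(4u_j)$, which lie in $[-1,1]$.

The next lemma supplies a good distribution over actions that does not depend on the job. Its proof is in Appendix A.

**Lemma 2.** *Let $z\ge0$ satisfy $\sum_vz_v\le u_j$. Choose $v$ with probability proportional to $1/(w_{j+1}+z_v/2)$. If $r,r^*\ge0$ and $\sum_vd_v\ge r-r^*$, then*

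$$\mathbb E\bigl[z_vr-(w_{j+1}+z_v/2)d_v\bigr]+w_{j+1}r\le w_jr+(\beta_m^+\ln\gamma)\,u_jr^* .$$

**Theorem 2.** *On divisible jobs, **BG′** has $\mathbb E[R_{cost}^{\beta_m^+}]=O\bigl(m\sqrt{n\ln(mn)}\bigr)$ at resolution $\infty$.*

*Proof.* We may again assume that the rates are at most $1$. Fix $S^*\in\mathcal S_\infty$ and condition on $\xi$. Let

$$U^*(t)=\sum_i\bigl(1-f_i(S^*_{\langle t\rangle})\bigr),\qquad U_j=\sum_i\mathbb E[1-f_i(S_{i,j})].$$

Let $C_j$ be the expected integral of $1-f_i$ over the time spent in stage $j$, summed over $i$.

Divisibility and submodularity give $\Delta(S,(v,t))+\Delta(S,(v,\tau-t))\ge\Delta(S,(v,\tau))$. Integrating over $t\in[0,\tau]$ shows that an action $a=(v,\tau)$ appended to $S$ contributes at most $\tau\bigl(1-f(S)-\Delta(S,a)/2\bigr)$ to the integral. Hence $C_j+w_{j+1}U_j$ is at most $w_{j+1}U_{j-1}$ plus the expected total loss of learner $j$.

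Compare that learner with the distribution of Lemma 2 for $z=z(S^*_{\langle u_j\rangle})$. In each round, Lemma 1 verifies the hypothesis with

$$r=1-f_i(S_{i,j-1}),\qquad r^*=1-f_i(S^*_{\langle u_j\rangle}),\qquad d_v=\Delta_i(S_{i,j-1},(v,z_v)).$$

Rounding a duration up to the grid increases its loss by at most $u_j/k$. By Fact 1(a),

$$C_j+w_{j+1}U_j\le w_jU_{j-1}+(\beta_m^+\ln\gamma)\,u_jU^*(u_j)+O\bigl(u_j\sqrt{n\ln(mn)}\bigr).$$

Now sum over $j$. Since $w_{J+1}\ge1$, the term $w_{J+1}U_J$ pays for any time between the end of $S_i$ and the horizon. Also $w_1U_0\le2$ and $\sum_{j\le J}u_j\le2m$. Finally,

$$\mathbb E_\xi\sum_{j=1}^Ju_jU^*(u_j)=\frac1{\ln\gamma}\int_{\gamma^{-J}}^1U^*(t)\,dt\le\frac1{\ln\gamma}\sum_ic(f_i,S^*).\qquad\square$$

The grids inside **BG** and **BG′** depend only on $m$ and $n$. Both algorithms compete with schedules that switch arbitrarily often, and neither needs a Lipschitz assumption.

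### 3.4 From divisible jobs to duration-monotone jobs

Without divisibility, many short actions can be worth far more than one long action. Our next algorithm therefore appends many actions in each stage.

Let $\epsilon=1/K$ for an integer $K\ge4$. Let $\mathcal A$ contain every action whose duration is a power of $1/(1+\epsilon)$ in $[\epsilon/(2T),1]$. Then $|\mathcal A|=O(m\epsilon^{-1}\ln(T/\epsilon))$. Write $\tau_a$ for the duration of $a$.

> **Algorithm MG (mixed greedy)**
>
> Run learners $\mathcal E_1,\dots,\mathcal E_K$ as in Fact 1(b), with $\eta=\epsilon$. In round $i$:
>
> 1. For $j=1,\dots,K$, obtain $x$ from $\mathcal E_j$ and set $\nu_a=\epsilon x_a/\tau_a$. For each $a$ in turn, append $\lfloor\nu_a\rfloor$ copies of $a$, and then one more with probability $\nu_a-\lfloor\nu_a\rfloor$.
> 2. Use $S_i=S_{i,K}$ and receive $f_i$.
> 3. Give each $\mathcal E_j$ the payoffs $p_a=\epsilon\,\Delta_i(S_{i,j},a)/\tau_a$.

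Each stage has expected length $\epsilon$, whatever precedes it. A round uses $O(K|\mathcal A|)$ evaluations of $f_i$, on schedules with $O(K|\mathcal A|)$ runs of identical actions. The payoffs are measured at the *end* of the stage, which keeps $x_ap_a$ bounded even when $p_a$ is of order $T$.

**Theorem 3.** *Suppose the jobs are duration-monotone and $n\ge Cm\epsilon^{-4}\ln(T/\epsilon)\ln(1/\epsilon)$, for a suitable absolute constant $C$. Then, at resolution $T$, **MG** has both $\mathbb E[R^{1-1/e}_{coverage}]\le10\epsilon n$ and $\mathbb E[R^4_{cost}]\le10\epsilon n$.*

*Proof.* Fix a round and a stage, and let $\mu_a=\Delta_i(S_{i,j},a)$. Each of the first $\lfloor\nu_a\rfloor$ copies of $a$ gained at least $\mu_a$. Hence

$$x_ap_a=\nu_a\mu_a\le f_i(S_{i,j})+\mu_a\le1.$$

The marginal value of $a$ just before its coin is tossed is also at least $\mu_a$, and it is independent of that coin. Thus $\mathbb E\langle x,p\rangle$ is at most the expected gain of the stage.

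Let $F_j=\frac1n\sum_i\mathbb E[f_i(S_{i,j})]$. In expectation, the right side of Fact 1(b) for $\mathcal E_j$ is at most $nr_j$, where

$$r_j=\frac{|\mathcal A|\ln(1/\epsilon)}{\epsilon n}+\epsilon(F_j-F_{j-1}).$$

By the assumption on $n$, we have $\sum_jr_j\le2\epsilon$.

Fix $S^*\in\mathcal S_T$ and a positive multiple $t\le1$ of $\epsilon/2$. Let $F^*(t)=\frac1n\sum_if_i(S^*_{\langle t\rangle})$. Every duration in $S^*_{\langle t\rangle}$ is at least $\epsilon/(2T)$. Round these durations up to $\mathcal A$, and let $n_a$ be the number of actions that become $a$. Since $\sum_an_a\tau_a\le(1+\epsilon)t$, there is a distribution $y$ with

$$y_a\ge\frac{\epsilon}{|\mathcal A|}+(1-2\epsilon)\frac{n_a\tau_a}{t}.$$

Monotonicity, submodularity and Condition 1 give $\sum_an_a\mu_a\ge f_i(S^*_{\langle t\rangle})-f_i(S_{i,j})$. Comparing $\mathcal E_j$ with $y$, and using $1/(1-2\epsilon)\le1+4\epsilon\le2$, we obtain

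$$\frac\epsilon t\bigl(F^*(t)-F_j\bigr)\le F_j-F_{j-1}+e_j,\tag{3.1}$$

where $e_j=4\epsilon(F_j-F_{j-1})+2r_j$. These errors satisfy $\sum_je_j\le8\epsilon$.

For coverage, take $t=1$. Iterating (3.1) gives

$$F^*(1)-F_K\le(1+\epsilon)^{-K}F^*(1)+8\epsilon\le F^*(1)/e+9\epsilon.$$

For cost, take $t=j\epsilon/2$ in stage $j$. With $U_j=1-F_j$ and $U^*=1-F^*$, inequality (3.1) becomes

$$(j+2)U_j\le jU_{j-1}+2U^*(j\epsilon/2)+je_j.$$

Sum over $j$ and multiply by $\epsilon$. Because $U^*$ is non-increasing, this yields

$$\epsilon\sum_{j=0}^{K-1}U_j+U_K\le4\int_0^{1/2}U^*(t)\,dt+10\epsilon .$$

The left side bounds the expected average cost of **MG**. □

## 4 Lower Bounds on Regret

We construct jobs whose value depends only on elapsed time until the schedule performs a short pattern of activities, called a *key*. After that, alternating among the activities is more productive. Each job accepts a random set of keys, and one key is accepted by every job. Identifying that key takes $\Omega(T)$ jobs.

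The main difficulty is that a key must improve the schedule without raising the marginal value of any action, of any duration.

### 4.1 Locked jobs

A *profile* is a concave, non-decreasing, Lipschitz function $g:[0,\infty)\to[0,1]$ that equals $1$ from some time on. Let $\lambda$ be its Lipschitz constant. For $s\ge0$ and $z\in\mathbb R_{\ge0}^m$, define

$$H(s,z)=\inf_{x\ge s}\varphi(x,z),\qquad \varphi(x,z)=g(x)+\sum_v\bigl(g(x+z_v)-g(x)\bigr).\tag{4.1}$$

Write $e_v$ for the unit vector of activity $v$.

**Lemma 3.** *The function $H$ has the following properties.*

*(a) It takes values in $[0,1]$ and is non-decreasing in $s$ and $z$. Also $H(s,\tau e_v)=g(s+\tau)$.*

*(b) $H(s+\tau,z)\le H(s,z+\tau e_v)$.*

*(c) $H(s,z+\tau e_v)-H(s,z)$ is non-increasing in $z$. In particular, it is at most $g(s+\tau)-g(s)\le\lambda\tau$.*

*Proof.* For large $x$ we have $\varphi(x,z)=1$, and $\varphi(x,\tau e_v)=g(x+\tau)$ for all $x$. Part (a) follows.

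For (b), take $x\ge s$ and let $x'=\max\{x,s+\tau\}$, so that $x\le x'\le x+\tau$. By monotonicity and concavity,

$$\varphi(x,z+\tau e_v)=g(x+\tau+z_v)+\sum_{u\ne v}\bigl(g(x+z_u)-g(x)\bigr)\ge\varphi(x',z).$$

For (c), let $z\le z'$ and $x,x'\ge s$. If $x\le x'$, concavity gives

$$\varphi(x',z'+\tau e_v)-\varphi(x',z')\le\varphi(x,z+\tau e_v)-\varphi(x,z).$$

If $x>x'$, concavity applied in each coordinate gives

$$\varphi(x,z'+\tau e_v)-\varphi(x,z+\tau e_v)\le\varphi(x',z')-\varphi(x',z).$$

In both cases $H(s,z'+\tau e_v)+H(s,z)\le\varphi(x,z+\tau e_v)+\varphi(x',z')$. Now take the infimum over $x$ and $x'$. □

For $0\le t\le\ell(S)$, let

$$\Psi(S,t)=H\bigl(t,\;z(S)-z(S_{\langle t\rangle})\bigr).$$

By Lemma 3, this is continuous and non-increasing in $t$, and $\Psi(S,\ell(S))=g(\ell(S))$.

A *lock* is a set $Q$ of schedules, viewed as step functions, such that $Y\in Q$ implies $X\oplus Y\oplus Z\in Q$. Let $s(S)$ be the infimum of the times $t$ with $S_{\langle t\rangle}\in Q$, or $\ell(S)$ if there is no such time. Define

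$$f_Q(S)=\Psi(S,s(S)).$$

**Lemma 4.** *For every lock $Q$, the function $f_Q$ is a divisible job. If $S\notin Q$, then $f_Q(S)=g(\ell(S))$.*

*Proof.* Divisibility and the last statement are immediate. We compute the marginal value of $a=(v,\tau)$.

Suppose $S\notin Q$. Then $s(S\oplus a)\ge\ell(S)$, so only $v$ runs after time $s(S\oplus a)$. By Lemma 3(a),

$$\Delta(S,a)=g(\ell(S)+\tau)-g(\ell(S)),$$

whether or not $a$ opens the lock.

Suppose $S\in Q$. Then $s=s(S)$ does not change when $S$ is extended. With $z=z(S)-z(S_{\langle s\rangle})$,

$$\Delta(S,a)=H(s,z+\tau e_v)-H(s,z).$$

Now compare $S_1$ with $S_1\oplus S_2$. If neither is in $Q$, submodularity follows from concavity of $g$. If both are, it follows from Lemma 3(c). In the remaining case $s=s(S_1\oplus S_2)\ge\ell(S_1)$, and

$$\Delta(S_1\oplus S_2,a)\le g(s+\tau)-g(s)\le\Delta(S_1,a).$$

Marginal values are non-negative, so $f_Q(S_1\oplus S_2)\ge f_Q(S_1)$. Finally, $s(S_1\oplus S_2)\le\ell(S_1)+s(S_2)$. Since $\Psi$ is non-increasing in $t$ and $H$ is non-decreasing in $s$,

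$$f_Q(S_1\oplus S_2)\ge\Psi\bigl(S_1\oplus S_2,\ \ell(S_1)+s(S_2)\bigr)\ge f_Q(S_2).\qquad\square$$

A schedule that opens the lock and then shares time $t$ equally among the activities has value at least

$$\Phi_m(t)=\inf_{x\ge0}\Bigl\{g(x)+m\bigl(g(x+t/m)-g(x)\bigr)\Bigr\}.$$

This function is non-decreasing and $\lambda$-Lipschitz.

### 4.2 Keys

Fix a small $\kappa>0$ and let $T\ge m/\kappa$. Set $b=\lfloor\kappa T\rfloor$ and $\theta_0=\kappa/120$. We read a binary word of length $b$ as a schedule on two of the activities, with each letter lasting $1/T$. A word *appears* in $S$ if some contiguous piece of $S$ is within edit distance $\theta_0$ of it.

**Lemma 5.** *There is a set $\mathcal W$ of at least $2^{b/3}$ words such that at most $1+\ell(S)/\theta_0$ of them appear in any schedule $S$.*

We call the members of $\mathcal W$ *keys*. For $\mathcal U\subseteq\mathcal W$, let $Q_\theta$ be the lock consisting of all schedules with a contiguous piece within distance $\theta$ of a key in $\mathcal U$. Define

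$$f_{\mathcal U}=\frac1{\theta_0}\int_0^{\theta_0}f_{Q_\theta}\,d\theta .$$

The integrand is monotone in $\theta$, and an average of divisible jobs is a divisible job.

**Lemma 6.** *The job $f_{\mathcal U}$ is $(\lambda+1/\theta_0)$-Lipschitz.*

Both lemmas are proved in Appendix A.

### 4.3 Divisible jobs

**Theorem 4.** *Fix $m\ge2$ and a coverage ratio $\alpha>\alpha_m$ or a cost ratio $1\le\beta<\beta_m^-$. There are constants $c_0,\epsilon,\Lambda>0$ with the following property. For all sufficiently large $T$ and all $n\le c_0T$, every algorithm has expected regret at least $\epsilon n$ at resolution $T$ on some sequence of divisible $\Lambda$-Lipschitz jobs. The bound holds even for jobs drawn independently from a fixed distribution.*

*Proof.* The profile $g$ and the constants $\kappa,\delta>0$ will be chosen at the end. Let $B=1+1/\theta_0$ and $\rho=\delta/(2B)$.

Choose a key $W^*$ uniformly from $\mathcal W$. Independently for each round, form $\mathcal U_i$ by including $W^*$ and including each other key with probability $\rho$. Let $f_i=f_{\mathcal U_i}$. Given $W^*$, the jobs are independent and identically distributed.

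*The benchmark.* Let $S^*\in\mathcal S_T$ perform $W^*$ and then cycle through all $m$ activities in steps of $1/T$. By time $t\ge2\kappa$, each activity has received at least $(t-\kappa)/m-1/T\ge(t-2\kappa)/m$ time after the key. Hence, for every $i$,

$$f_i(S^*_{\langle t\rangle})\ge\Phi_m(t-2\kappa)\qquad(2\kappa\le t\le1).\tag{4.2}$$

*The algorithm.* For the cost objective we may cut $S_i$ off at time $1$. So for either objective, $\mathbb E[\ell(S_i)]\le1$ conditional on $\mathcal U_1,\dots,\mathcal U_{i-1}$. By Lemma 5, the conditional expected number of keys appearing in $S_i$ is at most $B$.

Under this conditioning, $W^*$ is uniform on $\mathcal C_i=\bigcap_{j<i}\mathcal U_j$, where $\mathcal C_1=\mathcal W$. Each fixed key therefore lies in $\mathcal U_i$ with probability at most $\rho+1/|\mathcal C_i|$. Moreover, $\mathcal U_i$ is conditionally independent of $S_i$.

The variable $|\mathcal C_i|-1$ is binomial with parameters $|\mathcal W|-1$ and $\rho^{i-1}$, which gives

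$$\mathbb E\bigl[1/|\mathcal C_i|\bigr]\le\frac1{|\mathcal W|\rho^{i-1}}.$$

Take $c_0=\kappa/(6\log_2(1/\rho))$. Since $b\ge\kappa T/2$, this expectation is at most $\rho$ for $i\le c_0T$.

Thus, with probability at least $1-2B\rho=1-\delta$, no key of $\mathcal U_i$ appears in $S_i$. In that event, every prefix $S$ of $S_i$ has value $g(\ell(S))$. Using Jensen's inequality for the first bound, we get

$$\mathbb E[f_i(S_i)]\le g(1)+\delta,\qquad \mathbb E[c(f_i,S_i)]\ge\int_0^1(1-g(t))\,dt-\delta.\tag{4.3}$$

*Coverage.* For small $\sigma>0$, let $g(t)=\min\{1,(1+\sigma)(1-q^{mt})\}$. Consider the expression inside the infimum defining $\Phi_m(1)$. It equals $1+\sigma$ if $g(x+1/m)<1$, and it is at least $1$ otherwise. Hence $\Phi_m(1)=1$.

By (4.2) and (4.3), the expected regret per round is at least

$$\alpha(1-2\lambda\kappa)-\alpha_m-\sigma-\delta.$$

This is a positive constant when $\sigma,\kappa,\delta$ are small.

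*Cost.* For small $\sigma>0$, let $g=1-r$, where

$$r(t)=\max\Bigl\{0,\ \frac{\sigma}{\sigma+t}-\frac{\sigma}{\sigma+1/2}\Bigr\}.$$

The benchmark completes every job by time $1/2$, so truncation does not affect its cost. Direct integration gives $\int_0^1r\ge\sigma\ln(1/\sigma)-2\sigma$.

For $y,t>0$, the Cauchy–Schwarz inequality gives

$$\frac m{y+t/m}-\frac{m-1}y\le\frac{(\sqrt m-\sqrt{m-1})^2}{t/m}=\frac1{\beta_m^-\,t}.$$

Apply this with $y=\sigma+x$ to the terms below. Terms with $r(x+t/m)=0$ are non-positive. We obtain

$$1-\Phi_m(t)=\sup_{x\ge0}\bigl\{m\,r(x+t/m)-(m-1)\,r(x)\bigr\}\le\frac\sigma{\beta_m^-\,t}.$$

By (4.2), $c(f_i,S^*)\le2\kappa+\sigma+\sigma\ln(1/\sigma)/\beta_m^-$. The expected regret per round is therefore at least

$$\Bigl(1-\frac\beta{\beta_m^-}\Bigr)\sigma\ln\frac1\sigma-(2+\beta)\sigma-2\beta\kappa-\delta .$$

This is positive if we first choose $\sigma$ small, and then $\kappa$ and $\delta$.

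In both cases the constants, including $\Lambda=\lambda+1/\theta_0$, are independent of $T$. By averaging, the bound holds for some fixed $W^*$, and also for some fixed job sequence. □

Since $\mathcal S_T\subseteq\mathcal S_\infty$ and $T$ may be chosen as large as we like, the regret at resolution $\infty$ is at least $\epsilon n$ for every $n$.

### 4.4 Duration-monotone jobs

Without divisibility, each new action can behave as though it used a new activity. Two activities then suffice to reproduce the limit $m\to\infty$ of Theorem 4.

**Theorem 5.** *Fix a coverage ratio $\alpha>1-1/e$ or a cost ratio $1\le\beta<4$. There are $c_0,\epsilon>0$ such that, for all sufficiently large $T$ and all $n\le c_0T$, every algorithm has expected regret at least $\epsilon n$ at resolution $T$ on some sequence of duration-monotone jobs. Two activities suffice.*

*Proof.* Choose $M\ge2$ with $\alpha>\alpha_M$ or $\beta<\beta_M^-$, respectively. Use the profile, constants and random key sets from the proof of Theorem 4 for $M$ activities.

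Let $h=1/T$. For integers $u\ge0$, define

$$H^\circ(s,u)=\inf_{x\ge s}\bigl\{g(x)+u\,(g(x+h)-g(x))\bigr\}.$$

This is (4.1) with $u$ coordinates equal to $h$. By Lemma 3, it lies in $[0,1]$, is non-decreasing in both arguments, and satisfies

$$H^\circ(s,0)=g(s),\qquad H^\circ(s,1)=g(s+h),\qquad H^\circ(s+h,u)\le H^\circ(s,u+1).\tag{4.4}$$

As an infimum of linear functions, it is concave in $u$.

Form $\pi(S)$ by deleting from $S$ all actions shorter than $h$ and shortening the others to $h$. Suppose $\pi(S)$ has $L(S)$ actions. Let $p(S)$ be the least $p$ such that its first $p$ actions contain a key of $\mathcal U_i$ as consecutive letters. If there is none, let $p(S)=L(S)$. Define

$$f_i(S)=H^\circ\bigl(p(S)h,\ L(S)-p(S)\bigr).$$

Actions shorter than $h$ have marginal value $0$. Every other action has marginal value $g((L+1)h)-g(Lh)$ before a key is completed, and $H^\circ(ph,u+1)-H^\circ(ph,u)$ afterwards, where $u=L-p$. By concavity and (4.4), these values are non-negative and do not increase as the schedule is extended.

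Also $p(S_1\oplus S_2)\le L(S_1)+p(S_2)$. The last part of (4.4) and monotonicity in $s$ then give $f_i(S_1\oplus S_2)\ge f_i(S_2)$. So $f_i$ is a duration-monotone job.

Applying Lemma 5 to $\pi(S_i)$ proves (4.3) as before, since $\pi$ does not increase length.

Let $S^*$ perform $W^*$ and then arbitrary actions of duration $h$. Take $T$ large enough that $\kappa T\ge M+1$. At time $t\ge2\kappa$, the number $u$ of actions completed after the key satisfies $u\ge M$ and $uh\ge t-2\kappa$. By concavity,

$$u\bigl(g(x+h)-g(x)\bigr)\ge M\bigl(g(x+uh/M)-g(x)\bigr).$$

Hence (4.2) holds with $\Phi_M$, and the final calculations of Theorem 4 apply. □

Our last theorem shows that the logarithm in Theorem 3 is necessary, however weak the ratio. The proof is in Appendix A.

**Theorem 6.** *Fix a coverage ratio $\alpha>0$ or a cost ratio $1\le\beta<\infty$. There are $c_0,\epsilon>0$ such that, for all sufficiently large $T$ and all $n\le c_0\log T$, every algorithm has expected regret at least $\epsilon n$ at resolution $T$ on some sequence of duration-monotone jobs. The jobs can be taken to describe restarts of a single randomized solver.*

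## 5 Open Problems

1. *The exact cost threshold.* For divisible jobs it lies between $\beta_m^-$ and $\beta_m^+$. We also do not know whether one algorithm can attain $\alpha_m$ and $\beta_m^+$ together.
2. *Hard budgets.* Our lower bounds apply when $\ell(S_i)\le1$ is required always, but our coverage algorithms meet the budget only in expectation.
3. *Stronger axioms.* Our hard jobs satisfy the axioms of [13]. We have not shown that Theorem 4 survives the subsequence axioms of [1].

## 6 Conclusions

For divisible jobs, discretization can be avoided at ratios better than $1-1/e$ and $4$. With the budget met in expectation, the best such coverage ratio is exactly $1-(1-1/m)^m$. For duration-monotone jobs, the dependence of learning time on the resolution can be reduced to a logarithm but cannot be removed. Any improvement on $1-1/e$ or $4$ makes that dependence linear.

## Appendix A: Additional Proofs

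**Proof of Lemma 2.** Write $u=u_j$, $w=w_{j+1}=\omega\gamma u$, and $Z=\sum_v1/(w+z_v/2)$. By convexity, $1/Z\le(w+u/(2m))/m$. Using the identity $z_v/(w+z_v/2)=2-2w/(w+z_v/2)$, the left side of the lemma equals

$$\frac{2mr-\sum_vd_v}{Z}-wr .$$

The numerator is at most $(2m-1)r+r^*$, which is non-negative. So the left side is at most

$$\bigl((2m-1)r+r^*\bigr)\frac{w+u/(2m)}m-wr=\Bigl(qw+\frac{(1-q^2)u}2\Bigr)r+(1-q)\Bigl(w+\frac{(1-q)u}2\Bigr)r^* .$$

Since $\omega(1-\sqrt q)=(1-q^2)/2$, the coefficient of $r$ is $\omega u=w_j$. The coefficient of $r^*$ simplifies to

$$\frac{(1-q)(1+\sqrt q)^2}{2\sqrt q}\,u=(\beta_m^+\ln\gamma)\,u.\qquad\square$$

**Proof of Lemma 5.** Let $r=\lfloor b/20\rfloor$. Any word that shares a subsequence of length at least $0.95b$ with a given word arises from it by $r$ deletions and $r$ insertions. By the entropy bound on binomial coefficients, there are at most $\binom br^22^r\le2^{2b/3}$ such words. Greedy selection therefore gives at least $2^{b/3}$ words, no two of which share a subsequence that long.

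Next we pass to real-valued edits. Suppose edits of total duration $d$ turn one selected word into another. The portions never deleted have total duration at least $b/T-d/2$. Record how much of each letter of the first word survives in each letter of the second, in units of $1/T$. This is a fractional matching of value at least $b-dT/2$, whose edges join equal letters and do not cross.

The graph is bipartite, so its support contains an integral matching at least as large. That matching is a common subsequence. Thus distinct keys have edit distance greater than $b/(10T)\ge\kappa/20=6\theta_0$.

Finally, suppose two pieces of $S$ are each within $\theta_0$ of a key, and their starting times differ by at most $\theta_0$. Their lengths differ by at most $2\theta_0$, so their ending times differ by at most $3\theta_0$. The pieces are then within $4\theta_0$ of each other. The two keys are within $6\theta_0$ and must coincide. Covering $[0,\ell(S)]$ by at most $1+\ell(S)/\theta_0$ intervals of length $\theta_0$ completes the proof. □

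**Proof of Lemma 6.** It suffices to compare $S$ with a schedule $S'$ obtained by inserting one action $(v,\tau)$, where $\tau<\theta_0$.

Deleting the inserted interval maps each time $t'$ in $S'$ to a time $t=t'-d$ in $S$, with $0\le d\le\tau$. This map is onto, and it sends the end of $S'$ to the end of $S$. If $z$ records the activity times in $S$ after $t$, then those in $S'$ after $t'$ are $z+(\tau-d)e_v$. By Lemma 3,

$$H(t,z)\le H\bigl(t+d,\ z+(\tau-d)e_v\bigr)\le H(t,z+\tau e_v)\le H(t,z)+\lambda\tau .$$

So $\Psi(S,t)$ and $\Psi(S',t')$ differ by at most $\lambda\tau$.

If either of the prefixes $S_{\langle t\rangle}$ and $S'_{\langle t'\rangle}$ lies in $Q_\theta$, the other lies in $Q_{\theta+\tau}$. Moreover, $f_Q(S)$ is the supremum of $\Psi(S,t)$ over $t=\ell(S)$ and all $t$ with $S_{\langle t\rangle}\in Q$. Hence

$$f_{Q_\theta}(S)\le f_{Q_{\theta+\tau}}(S')+\lambda\tau,$$

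and the same holds with $S$ and $S'$ exchanged. Integrate over $\theta\in[0,\theta_0-\tau]$, and bound the integrand by $1$ on the rest of $[0,\theta_0]$. This gives $|f_{\mathcal U}(S)-f_{\mathcal U}(S')|\le(\lambda+1/\theta_0)\tau$. □

**Proof of Theorem 6.** Fix a small $\delta\in(0,1/2)$ and let $T$ be large. Let $d=\lfloor\frac12\log_2T\rfloor$, and set $\tau_k=2^{k-1}/T$ for $1\le k\le d$.

In the job $f^{(k)}$, each action of duration at least $\tau_k$ independently succeeds with probability $1-e^{-\delta d\tau_k}$. Shorter actions fail. The value $f^{(k)}(S)$ is the probability that some action of $S$ succeeds. This is a duration-monotone restart job. Since $\sum_{k:\tau_k\le\tau}\tau_k\le2\tau$, every schedule satisfies

$$\sum_kf^{(k)}(S)\le2\delta d\,\ell(S).$$

Choose a uniformly random set $I\subseteq\{1,\dots,d\}$ of size $r=\lceil\delta^2d\rceil$. In each round, present $f^{(k)}$ for an independent uniform $k\in I$. Let $n\le\delta^3d$.

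Given the past, the current index has been seen before with probability at most $n/r\le\delta$. If it is new, it is uniform among the at least $d/2$ unseen indices. Any algorithm with expected length at most $1$ therefore has $\mathbb E[f_i(S_i)]\le5\delta$. Applying this bound to $S_{i\langle1\rangle}$ also gives $\mathbb E[c(f_i,S_i)]\ge1-5\delta$.

The benchmark repeats a cycle containing, for each $k\in I$, exactly $\tau_d/\tau_k$ actions of duration $\tau_k$. A cycle takes time $r\tau_d$. It multiplies the failure probability of each job indexed by $I$ by at most $e^{-\delta d\tau_d}$.

For large $T$ we have $r\le2\delta^2d$ and $e^{\delta d\tau_d}\le2$. The benchmark's failure probability at time $t$ is then at most $2e^{-t/(2\delta)}$. Its coverage is at least $1-2e^{-1/(2\delta)}$. Its cost is at most $4\delta$, even if the cycle and the integral are continued forever.

For either objective, a sufficiently small $\delta$ makes the expected regret per round a positive constant. □
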